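# The Optimal Rate Exponent of Zeroth-order Deterministic Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Deterministic Policy Gradient (ZDPG) trains a deterministic policy without a critic, by perturbing one action per rollout. Kumar, Kalogerias, Pappas and Ribeiro showed that it reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ after $O(\epsilon^{-4})$ rollouts if the $Q$-function has a Lipschitz gradient in the action, and after $O(\epsilon^{-3})$ rollouts if it has a Lipschitz Hessian. We show that, under their hypotheses, the optimal exponents are $3$ and $9/4$. More generally, for smoothness of integer order $\beta\ge2$, the optimal exponent is $3\beta/(2\beta-2)$. For $\beta=2$, and for every $\beta\ge3$ when the policy is smooth, it is attained by a gradient method whose cost is quadratic in the action dimension and independent of the number of parameters. The lower bound matches up to an arbitrarily small power of $\epsilon$. It holds for all adaptive algorithms, even with a known linear policy, scalar actions and a resettable simulator.

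## 1 Introduction

Policy search is a standard approach to Reinforcement Learning (RL) in continuous spaces. In its classical form, *Policy Gradient (PG)*, a randomized policy is improved by stochastic gradient ascent. *Deterministic Policy Gradient (DPG)* [1] works with deterministic policies instead, but it needs the action-gradient of the $Q$-function, which is usually supplied by a critic.

*Zeroth-order DPG (ZDPG)* [2] estimates this gradient from rollouts with one perturbed action; see [3] for finite horizons. Its rollout cost depends on the action dimension $p$ rather than on the parameter dimension $d$. Later work on deterministic policies has studied critics [4], or the deployment of policies trained with noise under gradient domination [5].

The best related rates come from gradient-free optimization, which perturbs the parameters and observes noisy values of the objective $J$. If $J$ is smooth of order $\beta$, Akhavan *et al.* [6] need $O(d^2\epsilon^{-2-1/(\beta-1)})$ values. For $\beta=3$, Liu *et al.* [7] improved this to $O(d^2\epsilon^{-9/4})$. We express all rates in terms of the *squared* gradient norm.

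Known lower bounds for stochastic gradients [8], and for function values with reusable samples [9], have order at most $\epsilon^{-2}$. The stationarity lower bounds for PG in [10] concern a black-box model that hides states and actions from the learner.

This paper determines the optimal exponent of $1/\epsilon$ for the problem of [2]. It equals
$$q_\beta:=\frac{3\beta}{2\beta-2}.$$
Our contributions are the following.

- **A matching lower bound.** No algorithm achieves an exponent below $q_\beta$ in every dimension. The bound holds in a fully observed Markov decision process (MDP). It also shows that the exponents $3$ in [6] and $9/4$ in [7] are optimal, which to our knowledge was not known.
- **An optimal-exponent gradient method.** For $\beta\ge3$ and smooth policies, $O(p^2\epsilon^{-q_\beta})$ rollouts suffice. No smoothness of $J$ is assumed, because we derive it from the Bellman equation. For $\beta=3$, this replaces $d^2$ in [7] by $p^2$. For $\beta\ge4$, it also improves the exponents of [6, 7].
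- **The exact exponent under the original hypotheses.** The exponent $q_\beta$ remains attainable when the policy is only Lipschitz and differentiable, and $J$ has only a Lipschitz gradient. For $\beta\ge3$ this uses a different algorithm, whose constant depends on $d$.

**Table 1: Summary of Rate Results** (order of the number of rollouts for accuracy $\epsilon$; $\iota>0$ is arbitrary)

| | $\beta=2$ | $\beta=3$ | $\beta\ge4$ |
|---|---|---|---|
| ZDPG [2], either batch size | $p^8\epsilon^{-4}$ | $p^6\epsilon^{-3}$ | $p^6\epsilon^{-3}$ |
| Parameter space [6, 7], $\beta$-smooth $J$ | $d^2\epsilon^{-3}$ | $d^2\epsilon^{-9/4}$ | $d^2\epsilon^{-\min\{9/4,\,2+1/(\beta-1)\}}$ |
| Theorem 2(i), hypotheses of [2] | $p^2\epsilon^{-3}$ | $p^2\epsilon^{-5/2}$ | $p^2\epsilon^{-2-1/(\beta-1)}$ |
| Theorem 2(ii), smooth policy | – | $p^2\epsilon^{-9/4}$ | $p^2\epsilon^{-q_\beta}$ |
| Theorem 2(iii), hypotheses of [2], fixed $p,d$ | – | $\epsilon^{-9/4}\log(2/\epsilon)$ | $\epsilon^{-q_\beta}\log(2/\epsilon)$ |
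| **Lower bound**, Theorem 3 | $\epsilon^{-3+\iota}$ | $\epsilon^{-9/4+\iota}$ | $\epsilon^{-q_\beta+\iota}$ |

Several of our tools are borrowed. Higher-order difference estimates go back to [11, 12], and Theorem 2(i) is the argument of [6] carried over to the action space. The momentum step combines the Hessian-aided correction of [13] with the use of extrapolated gradients from [14, 15]. The search in Theorem 2(iii) alternates between making progress and trapping a stationary point, as does the noiseless method of [16].

Hidden paths are a classical device for lower bounds [17, 18], recently used in [19] to establish the optimality of gradient descent in fixed dimension. Noise creates a further difficulty: a long ascending path forms a high ridge, and a high ridge is easy to see through noise. We address this with a recursive system of gates, which forces the learner to detect many features of very small height.

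## 2 Deterministic Policy Gradient

Consider an MDP with state space $\mathcal S$, action space $\mathbb R^p$, transition kernel $P$, reward $R$, initial distribution $\rho^0$ and discount $\gamma\in(0,1)$. A deterministic policy $\pi_\theta:\mathcal S\to\mathbb R^p$, with $\theta\in\mathbb R^d$, has value functions
$$V^\theta(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,\pi_\theta(s_t))\,\Big|\,s_0=s\Big],\qquad Q^\theta(s,a)=R(s,a)+\gamma\int V^\theta(s')\,P(ds'|s,a).\tag{1}$$
The objective is $J(\theta)=\int V^\theta\,d\rho^0$. All maps are assumed measurable.

Fix an integer $\beta\ge2$. A function is *$\beta$-smooth with constant $K$* if it is $C^{\beta-1}$ and its derivative of order $\beta-1$ is $K$-Lipschitz in operator norm.

**Assumption 1 (Bounded Policy Gradient).** The policy is differentiable in $\theta$, and $\nabla_\theta\pi_\theta(s)\in\mathbb R^{d\times p}$ has norm at most $B$ for all $\theta,s$.

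**Assumption 2 (Bounded Rewards).** $|R(s,a)|\le U_R$ for all $s,a$.

**Assumption 3 (Smoothness of the $Q$-function).** For all $\theta,s$, the function $Q^\theta(s,\cdot)$ is $\beta$-smooth with constant $G$.

**Assumption 4 (Smoothness of the Objective).** $\nabla J$ is $L_J$-Lipschitz.

For $\beta=2$ and $\beta=3$, Assumptions 1–4 are the hypotheses of the two halves of the main theorem of [2]. The Lipschitz continuity of $Q$ and $J$, also assumed there, is automatic by Fact A below and Lemma 1. In one result we replace Assumption 4 by a condition that the designer of the policy can verify.

**Assumption 5 (Smoothness of the Policy).** For all $s$, the derivatives of $\theta\mapsto\pi_\theta(s)$ of orders $1,\dots,\beta$ exist and have operator norm at most $B$.

This holds for linear policies with bounded features, including the radial basis expansion used in [2].

We write $\Delta_zf(x)=f(x+z)-f(x)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\beta$, $\gamma$ and the constants in the assumptions in force.

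Let $\rho^\theta=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t)$ be the discounted state measure of $\pi_\theta$. The formula of [1] holds without any condition on transition densities.

**Lemma 1.** *Under Assumptions 1–3, $J$ is differentiable, $\|\nabla J\|\le C$, and*
$$\nabla J(\theta)=\int\nabla_\theta\pi_\theta(s)\,\nabla_aQ^\theta(s,\pi_\theta(s))\,\rho^\theta(ds).$$

All proofs are in the Supplementary Material.

## 3 Zeroth-order Gradient Estimates and Transported ZDPG

Fix a radius $\nu\in(0,1]$, and put $\mu=\nu/\sqrt p$ and $b_j=(-1)^{j-1}\binom\beta j$. As in [2], we use random horizons and perturb a single action. We use one rollout per estimate, so no reset to an intermediate state is needed.

> **Algorithm 1: Gradient Sampler $g(\theta)$**
>
> 1. Draw independently $\mathbf u\sim\mathcal N(0,I_p)$, a uniform $j\in\{1,\dots,\beta\}$, and $T_1,T_2$ with $\mathbb P(T_i=t)=(1-\gamma)\gamma^t$ for $t\ge0$.
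> 2. Starting from $\rho^0$, follow $\pi_\theta$ for $T_1$ transitions. Call the resulting state $s$.
> 3. Play $\pi_\theta(s)+j\mu\mathbf u$, and then follow $\pi_\theta$. Let $\hat Q$ be the undiscounted sum of $T_2+1$ rewards, beginning with that of the perturbed action.
> 4. Return $g(\theta)=\dfrac{\beta b_j}{(1-\gamma)j\mu}\,\hat Q\,\nabla_\theta\pi_\theta(s)\,\mathbf u$.

**Lemma 2.** *Under Assumptions 1–3,*
$$\|\mathbb E g(\theta)-\nabla J(\theta)\|\le C\nu^{\beta-1},\qquad\mathbb E\|g(\theta)\|^2\le Cp^2\nu^{-2}.$$

To average these estimates over many iterations, we must track how the gradient changes along the way. Let $L_0,\dots,L_{\beta-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,\beta-1$. For a step $v\ne0$, draw $\xi$ uniformly from $[0,1]$ and set
$$y(\theta,v)=\frac{\|v\|}{\nu}\sum_{i=0}^{\beta-1}L_i'(0)\,g\Big(\theta+\xi v+i\nu\frac{v}{\|v\|}\Big).\tag{2}$$
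Put $y(\theta,0)=0$. Every occurrence of $g$ uses a fresh rollout. The vector $y(\theta,v)$ estimates $\nabla J(\theta+v)-\nabla J(\theta)$.

> **Algorithm 2: Transported ZDPG**
>
> **Require:** $\theta_0,\nu,\eta,\alpha,T$.
>
> Let $m_0$ be the average of $\lceil1/\eta\rceil$ copies of $g(\theta_0)$. For $t=0,\dots,T-1$:
>
> 1. $\theta_{t+1}\leftarrow\theta_t+\alpha m_t$.
> 2. $m_{t+1}\leftarrow(1-\eta)m_t+\eta\,g(\theta_t)+y(\theta_t,\alpha m_t)$.

## 4 Convergence Analysis

The accuracy of (2) depends on higher-order smoothness in $\theta$, whereas Assumption 3 concerns only the action. Our first theorem passes from one to the other, with no further condition on the dynamics.

**Theorem 1.** *Let $\beta\ge3$, and let Assumptions 1–3 and 5 hold. Then $J\in C^2$, and for all $\theta,z\in\mathbb R^d$,*
$$\|\nabla^2J(\theta)\|\le C,\qquad\|\Delta_z^\beta\nabla J(\theta)\|\le C\|z\|^{\beta-1}.\tag{3}$$

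This is in the spirit of Bernstein's classical passage from separate to joint smoothness. Here, however, smoothness in one of the variables is the conclusion sought. The proof obtains it from a contraction estimate for high-order differences of the Bellman equation.

**Lemma 3.** *Let $\beta\ge3$, let Assumptions 1–3 hold, and let $J\in C^2$ satisfy (3). Then*
$$\big\|\mathbb Ey(\theta,v)-\nabla J(\theta+v)+\nabla J(\theta)\big\|\le C\nu^{\beta-2}\|v\|,\qquad\mathbb E\|y(\theta,v)\|^2\le Cp^2\nu^{-4}\|v\|^2.$$

We can now state the upper bounds.

**Theorem 2.** *Let Assumptions 1–3 hold. For $\epsilon\in(0,1]$, put $\nu=\epsilon^{1/(2\beta-2)}$ and $\eta=\epsilon\nu^2/p^2$.*

*(i) Under Assumption 4, run $\theta_{t+1}=\theta_t+m_t/L_J$ for $T=\lceil1/\epsilon\rceil$ steps, where $m_t$ averages $\lceil1/\eta\rceil$ copies of $g(\theta_t)$. This uses at most $Cp^2\epsilon^{-2-1/(\beta-1)}$ rollouts, and*
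$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le C\epsilon.\tag{4}$$

*(ii) Let $\beta\ge3$. Under Assumption 5, run Algorithm 2 with $\alpha=c\eta\nu/\sqrt\epsilon$ and $T=\lceil1/(\alpha\epsilon)\rceil$, for a sufficiently small constant $c$. This uses at most $Cp^2\epsilon^{-q_\beta}$ rollouts, and (4) holds.*

*(iii) Let $\beta\ge3$. Under Assumption 4, there is an algorithm that uses at most $C_{p,d}\,\epsilon^{-q_\beta}\log(2/\epsilon)$ rollouts and returns $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|^2\le C_{p,d}\,\epsilon$. Here $C_{p,d}$ may also depend on $p$ and $d$.*

In (i) and (ii), the output is a uniformly chosen iterate. For $\beta=2$, the exponent in (i) is $q_2=3$. Part (ii) uses Assumption 5 only through Theorem 1, so it also holds whenever $J$ is itself $\beta$-smooth.

Part (iii) is a statement about samples, not computation. Its algorithm perturbs every action and searches over a net whose size is exponential in $d$.

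## 5 Lower Bound

### 5.1 Problem Setting: A Known Policy with Unknown Dynamics

The learner knows $\mathcal S$, $R$, $\rho^0$, $\gamma$ and the entire map $(\theta,s)\mapsto\pi_\theta(s)$. It may start each rollout at any state, choose arbitrary actions adaptively, observe every state, and run for any length of time. Computation is unrestricted. Each transition is drawn from the unknown kernel $P$ with fresh randomness.

### 5.2 Results

**Theorem 3.** *Fix $\beta\ge2$, $\gamma\in(0,1)$, $p\ge1$ and an integer $D\ge2$, and let $d=2D(3D+1)$. There is $c=c(\beta,\gamma,D)>0$ with the following property. For every $n\ge1$ and every randomized algorithm using at most $n$ rollouts, there is an MDP on which its output satisfies*
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ \ge\ c\,n^{-\frac1{q_\beta}\cdot\frac{D+4}{D-1}}.$$
*The MDP has a compact state space, the policy is linear in $\theta\in\mathbb R^d$, and Assumptions 1–5 hold with $B=U_R=G=L_J=1$.*

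In these instances, a rollout yields at most one bounded noisy value of $J$. The theorem therefore also applies to gradient-free optimization of bounded $\beta$-smooth functions with independent noise.

Letting $D$ grow and using Theorem 2(i) and (iii), we obtain the exact exponent.

**Corollary 1.** *Consider the problems satisfying Assumptions 1–4 with unit constants. The infimum of the numbers $q$ such that, for every fixed $p$ and $d$, $O(\epsilon^{-q})$ rollouts suffice for $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ is $3\beta/(2\beta-2)$. In the two settings of [2], it is $3$ and $9/4$.*

## 6 Conclusions and Future Work

We have determined the optimal accuracy exponent for finding stationary deterministic policies, for every integer order of smoothness of the $Q$-function. Several finer questions remain open. The lower bound loses a power of $\epsilon$ that vanishes only as $d$ grows, and it does not address the factor $p^2$. For $\beta\ge3$ and policies that violate Assumption 5, we do not know whether $q_\beta$ can be attained with a constant independent of $d$. Finally, simulators that reuse random numbers across rollouts lie outside the model of Theorem 3.

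---

# Supplementary Material

We use three standard facts.

**Fact A** (Landau–Kolmogorov inequality; see [20]). If $|f|\le M$ on $\mathbb R^N$ and $f$ is $\beta$-smooth with constant $K$, then $\|\nabla^rf\|\le C_\beta M^{1-r/\beta}K^{r/\beta}$ for $1\le r<\beta$. The constant is independent of $N$, by restriction to lines and polarization.

**Fact B** (Hölder–Zygmund spaces; [21, §§2.3.8, 2.5.7, 2.5.12]). Let $f$ be continuous on $\mathbb R^N$, with $|f|\le K$ and $|\Delta_z^{\beta+1}f|\le K\|z\|^\beta$ for all $z$. Then $f\in C^{\beta-1}$, its derivatives up to that order are bounded by $C_{\beta,N}K$, and $|\Delta_z^\beta\partial_if|\le C_{\beta,N}K\|z\|^{\beta-1}$.

**Fact C** (median of means). From $O((1+\sigma^2/h^2)\log(2/q))$ independent copies of a real random variable with variance at most $\sigma^2$, one can estimate its mean to within $h$ with probability at least $1-q$.

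Since $|Q^\theta|\le U_R/(1-\gamma)$, Fact A bounds all action-derivatives of $Q^\theta$ of order less than $\beta$ by $C$.

## A Proof of Lemma 1

Subtracting the Bellman equations for $\theta'$ and $\theta$, and iterating, gives the performance difference identity
$$V^{\theta'}(s)-V^\theta(s)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q^{\theta'}(s_t,\pi_{\theta'}(s_t))-Q^{\theta'}(s_t,\pi_\theta(s_t))\big],$$
where the trajectory starts at $s$ and follows $\pi_\theta$. With (1), this yields $\sup|Q^{\theta'}-Q^\theta|\le C\|\theta'-\theta\|$.

Fact A, applied to $Q^{\theta'}(s,\cdot)-Q^\theta(s,\cdot)$, now shows that $\nabla_aQ^{\theta'}\to\nabla_aQ^\theta$ uniformly as $\theta'\to\theta$. So the expression in brackets equals
$$\big\langle\nabla_aQ^\theta(s_t,\pi_\theta(s_t)),\ \pi_{\theta'}(s_t)-\pi_\theta(s_t)\big\rangle+o(\|\theta'-\theta\|),$$
uniformly in $s_t$. Integrate over $\rho^0$, and apply dominated convergence using Assumption 1. This proves the formula, and the bound on $\nabla J$ follows from it. $\square$

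## B Proof of Lemma 2

The state $s$ has law $(1-\gamma)\rho^\theta$. The horizon $T_2$ is independent of the other draws, and $\mathbb P(T_2\ge t)=\gamma^t$. Hence, with $a=\pi_\theta(s)$,
$$\mathbb E[\hat Q\mid s,j,\mathbf u]=Q^\theta(s,a+j\mu\mathbf u),\qquad\mathbb E[\hat Q^2\mid s,j,\mathbf u]\le U_R^2\,\mathbb E(T_2+1)^2\le C.$$
Thus $\mathbb E\|g\|^2\le Cp/\mu^2=Cp^2/\nu^2$.

Write $f=Q^\theta(s,\cdot)$. Gaussian integration by parts gives
$$\mathbb E_{j,\mathbf u}\Big[\frac{\beta b_j}{j\mu}f(a+j\mu\mathbf u)\,\mathbf u\Big]=\sum_{j=1}^\beta b_j\,\mathbb E\nabla f(a+j\mu\mathbf u)=\nabla f(a)-(-1)^\beta\,\mathbb E\Delta^\beta_{\mu\mathbf u}\nabla f(a).$$
By Assumption 3,
$$\|\Delta_z^\beta\nabla f\|\le2\sup\|\Delta_z^{\beta-1}\nabla f\|\le2G\|z\|^{\beta-1}.$$
Also $\mathbb E\|\mu\mathbf u\|^{\beta-1}\le C\nu^{\beta-1}$. The bias bound now follows from Lemma 1. $\square$

## C Proof of Theorem 1

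Fix $h_0>0$. Taking differences in $\theta$, define
$$N_r=\sup\big\{h^{-\beta}|\Delta^r_{he}V^\theta(s)|:\ h\ge h_0,\ \|e\|=1,\ \theta\in\mathbb R^d,\ s\in\mathcal S\big\}.$$
These numbers are finite because $V$ is bounded. We bound $N_{\beta+1}$ independently of $h_0$.

**Comparing orders.** We use Marchaud's argument (see [20]). We have
$$(z^2-1)^r-2^r(z-1)^r=(z-1)^{r+1}\sum_{i<r}2^{r-1-i}(z+1)^i,$$
and the last sum has nonnegative coefficients with total $r2^{r-1}$. Substituting the shift by $he$ for $z$ gives $N_r\le2^{\beta-r}N_r+\frac r2N_{r+1}$. So $N_r\le rN_{r+1}$ for $r>\beta$, and
$$N_r\le CN_{2\beta}\qquad(\beta+1\le r\le2\beta).\tag{5}$$

**Contraction.** Fix $\theta,s,e$ and $h\ge h_0$. Put
$$F(x,u)=Q^{\theta+xe}(s,\pi_{\theta+ue}(s)),$$
so that $F(x,x)=V^{\theta+xe}(s)$. By the chain rule and Assumptions 3 and 5, each $F(x,\cdot)$ is $\beta$-smooth with constant $C$. By (1), for every fixed $u$ and $r\ge1$,
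$$|\Delta_h^rF(\cdot,u)|\le\gamma N_rh^\beta.\tag{6}$$

Let $M\ge1$. Interpolate $F(x,\cdot)$ at the nodes $0,Mh,\dots,(\beta-1)Mh$, and write $\Pi_i(x)=L_i(x/(Mh))$. For $0\le x\le2\beta h$,
$$\Big|F(x,x)-\sum_{i<\beta}\Pi_i(x)F(x,iMh)\Big|\le C(Mh)^\beta.$$
By the discrete Leibniz rule, the difference of order $2\beta$ of the sum, at $x=0$, is
$$\sum_{i<\beta}\ \sum_{k<\beta}\binom{2\beta}{k}\,\Delta_h^k\Pi_i(0)\ \big[\Delta_h^{2\beta-k}F(\cdot,iMh)\big](kh).$$
There are no terms with $k\ge\beta$, because $\deg\Pi_i<\beta$.

Since $\Pi_i(0)=\mathbf 1\{i=0\}$, the terms with $k=0$ contribute at most $\gamma N_{2\beta}h^\beta$ by (6). For $1\le k<\beta$, we have $|\Delta_h^k\Pi_i(0)|\le C/M$ and $2\beta-k\ge\beta+1$. Using (5) and (6), and taking suprema, we get
$$N_{2\beta}\le(\gamma+C/M)N_{2\beta}+CM^\beta.$$
Choose $M$ with $C/M\le(1-\gamma)/2$. Then $N_{2\beta}\le C$, and so $N_{\beta+1}\le C$.

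**Conclusion.** Let $h_0\to0$ and integrate over $\rho^0$ to obtain $|\Delta_z^{\beta+1}J|\le C\|z\|^\beta$. Fact B on $\mathbb R^d$ shows that $J\in C^2$. For unit vectors $e_1,e_2$, apply Fact B on $\mathbb R^2$ to $(u_1,u_2)\mapsto J(\theta+u_1e_1+u_2e_2)$. This gives (3) with constants independent of $d$. $\square$

## D Proof of Lemma 3

For a function $f$ on $\mathbb R$, let $\mathcal D_hf=h^{-1}\sum_iL_i'(0)f(ih)$. This equals $f'(0)$ for polynomials of degree less than $\beta$. For $f\in C^1$, it tends to $f'(0)$ as $h\to0$.

The functional $h(\mathcal D_{2h}-\mathcal D_h)$ is obtained by substituting the shift by $h$ into $\sum_iL_i'(0)(z^{2i}/2-z^i)$ and evaluating at $0$. It annihilates polynomials of degree less than $\beta$, so this polynomial in $z$ is divisible by $(z-1)^\beta$. Therefore
$$\|\mathcal D_{2h}f-\mathcal D_hf\|\le Ch^{-1}\sup\|\Delta_h^\beta f\|.$$

Take $f(x)=\nabla J(\theta+\xi v+xv/\|v\|)$. By (3), the right side is at most $Ch^{\beta-2}$. Since $\beta\ge3$, summing over $h=\nu/2,\nu/4,\dots$ gives $\|\mathcal D_\nu f-f'(0)\|\le C\nu^{\beta-2}$.

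By Lemma 2, $\mathbb E[y\mid\xi]$ is within $C\nu^{\beta-2}\|v\|$ of $\|v\|\mathcal D_\nu f$. Moreover,
$$\mathbb E_\xi\big[\|v\|f'(0)\big]=\int_0^1\nabla^2J(\theta+\xi v)v\,d\xi=\nabla J(\theta+v)-\nabla J(\theta).$$
This proves the bias bound. The second-moment bound follows from (2) and Lemma 2. $\square$

## E Proof of Theorem 2

Let $L$ be a Lipschitz constant of $\nabla J$. Consider any iteration $\theta_{t+1}=\theta_t+\alpha m_t$, and write $e_t=m_t-\nabla J(\theta_t)$. Then
$$J(\theta_{t+1})\ge J(\theta_t)+\frac\alpha2\Big(\|\nabla J(\theta_t)\|^2-\|e_t\|^2+(1-L\alpha)\|m_t\|^2\Big).$$
Since $J$ is bounded, summation gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac C{\alpha T}+\frac1T\sum_{t<T}\mathbb E\big[\|e_t\|^2-(1-L\alpha)\|m_t\|^2\big].\tag{7}$$
Our parameters satisfy $\nu^{\beta-1}=\sqrt\epsilon$ and $p^2/\nu^2=\epsilon/\eta$.

### E.1 Part (i)

Lemma 2 gives $\mathbb E\|e_t\|^2\le C\epsilon$. Apply (7) with $\alpha=1/L_J$. The number of rollouts is $\lceil1/\epsilon\rceil\lceil1/\eta\rceil$. $\square$

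### E.2 Part (ii)

By Theorem 1, we may take $L\le C$, and Lemma 3 applies. We have $e_{t+1}=(1-\eta)e_t+\zeta_t$, where
$$\zeta_t=\eta\big(g(\theta_t)-\nabla J(\theta_t)\big)+y(\theta_t,\alpha m_t)-\nabla J(\theta_{t+1})+\nabla J(\theta_t).$$
Let $\mathbb E_t$ denote expectation given the history up to $m_t$. Lemmas 2 and 3 give, with $C$ independent of $c$,
$$\|\mathbb E_t\zeta_t\|\le C\eta\big(\sqrt\epsilon+c\|m_t\|\big),\qquad\mathbb E_t\|\zeta_t-\mathbb E_t\zeta_t\|^2\le C\eta\big(\epsilon+c^2\|m_t\|^2\big).$$
By convexity, $\|(1-\eta)e+z\|^2\le(1-\eta)\|e\|^2+\|z\|^2/\eta$. Hence
$$\mathbb E_t\|e_{t+1}\|^2\le(1-\eta)\|e_t\|^2+C\eta\big(\epsilon+c^2\|m_t\|^2\big).$$

We have $\mathbb E\|e_0\|^2\le C\epsilon$, and $T\ge1/\eta$ when $c\le1$. Summing the recursion therefore yields
$$\frac1T\sum_{t<T}\mathbb E\|e_t\|^2\le C\epsilon+\frac{Cc^2}T\sum_{t<T}\mathbb E\|m_t\|^2.$$
Since $\alpha\le c$, a small constant $c$ ensures $Cc^2+L\alpha\le1$. Then (7) gives (4). The number of rollouts is
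$$\lceil1/\eta\rceil+(\beta+1)T\le Cp^2\epsilon^{-3/2}\nu^{-3}=Cp^2\epsilon^{-q_\beta}.\qquad\square$$

### E.3 Part (iii)

In this subsection, constants may depend on $p$ and $d$. Put $\delta=\sqrt\epsilon$ and $h=\nu^\beta=\nu\delta$. By Lemma 1, we may assume that $\epsilon$ is small.

**Evaluating a whole ball of policies.** Take nodes $\sigma_0\in(0,1)$ and $\sigma_j=j$ for $1\le j<\beta$. Let $\kappa_j$ be the Lagrange weights satisfying $\sum_j\kappa_j\Pi(\sigma_j)=\Pi(0)$ for all polynomials $\Pi$ of degree less than $\beta$. As $\sigma_0\to0$, these weights tend to $(1,0,\dots,0)$. We can therefore fix $\sigma_0$, and then $c_1\in(0,1]$, so that $\Lambda=\sum_j|\kappa_j|$ satisfies
$$\Lambda^2\exp\big((Bc_1/\sigma_0)^2\big)\le\gamma^{-1/2}.$$
Let $r=c_1\nu$.

Given a center $\vartheta$, generate a rollout from $\rho^0$ as follows. At time $t$, draw $j_t$ with probabilities $|\kappa_j|/\Lambda$, draw $\mathbf u_t\sim\mathcal N(0,I_p)$, and play $a_t=\pi_\vartheta(s_t)+\sigma_{j_t}\nu\mathbf u_t$. For $\|\theta-\vartheta\|\le r$, define signed importance weights by
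$$v_t=\frac{\pi_\theta(s_t)-\pi_\vartheta(s_t)}{\sigma_{j_t}\nu},\qquad w_t=\Lambda\,\mathrm{sign}(\kappa_{j_t})\,e^{\langle\mathbf u_t,v_t\rangle-\|v_t\|^2/2},\qquad W_t=\prod_{i\le t}w_i,$$
with $W_{-1}=1$.

Let $\mathbb E_t$ now condition on the history up to $s_t$. Then $\mathbb E_tw_t^2\le\gamma^{-1/2}$, so $\mathbb EW_t^2\le\gamma^{-(t+1)/2}$. A Gaussian change of variables and Taylor's theorem give
$$\mathbb E_t[w_tQ^\theta(s_t,a_t)]=\sum_j\kappa_j\,\mathbb E_{\mathbf u}Q^\theta(s_t,\pi_\theta(s_t)+\sigma_j\nu\mathbf u)=V^\theta(s_t)+O(h).\tag{8}$$

Stop at an independent geometric time $T_1$, as in Algorithm 1, and put $Y(\theta)=W_{T_1}R(s_{T_1},a_{T_1})/(1-\gamma)$. Then $\mathbb EY(\theta)^2\le C\sum_t\gamma^{t/2}\le C$. Substituting (1) for $R$ and telescoping the absolutely convergent series gives
$$\mathbb EY(\theta)=\sum_t\gamma^t\,\mathbb E[W_tR(s_t,a_t)]=J(\theta)+\sum_t\gamma^t\,\mathbb E\big[W_{t-1}\big(w_tQ^\theta(s_t,a_t)-V^\theta(s_t)\big)\big].$$
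By (8), this is $J(\theta)+O(h)$. The same rollout serves every $\theta$ in the ball.

**Phase 1.** Take an $h$-net of the ball that contains $\vartheta$ and has at most $(C/\delta)^d$ points. By Fact C and a union bound, $Ch^{-2}\log(2/\epsilon)$ rollouts give estimates with $|\hat J-J|\le C_1h$ on the net, except with probability $h\epsilon$.

If some net point has $\hat J\ge\hat J(\vartheta)+3C_1h$, move the center there and repeat. When the estimates are accurate, each move increases $J$ by at least $C_1h$, so there are at most $C/h$ rounds. Since $J$ is Lipschitz, the final center satisfies
$$J(\theta)\le J(\vartheta)+C_2h\qquad\text{whenever }\|\theta-\vartheta\|\le r.\tag{9}$$

**Phase 2.** Start from this center. Apply Fact C to each coordinate of the estimate in Lemma 2. With $Ch^{-2}\log(2/\epsilon)$ rollouts, we get $\hat g$ satisfying $\|\hat g-\nabla J\|\le C_3\delta$ at the current point, except with probability $h\epsilon$.

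If $\|\hat g\|\le K\delta$, return the current point. Otherwise move by $\delta\hat g/\|\hat g\|$ and repeat. Each move increases $J$ by at least $(K-C_3-L_J/2)\delta^2$.

Because $\beta\ge3$ and $\epsilon$ is small, $r\ge\delta$. After $\lfloor r/\delta\rfloor$ moves, the iterate would still be in the ball, and $J$ would have increased by at least $(K-C_3-L_J/2)c_1h/2$. For a large constant $K$, this contradicts (9). So within $r/\delta\le1/h$ rounds, the algorithm returns a point with $\|\nabla J\|\le(K+C_3)\delta$.

**Cost and failure.** If either phase exceeds its stated number of rounds, return any point. The probability that some estimate fails is at most $C\epsilon$, and $\|\nabla J\|\le C$ everywhere. Hence $\mathbb E\|\nabla J(\hat\theta)\|^2\le C\epsilon$. The number of rollouts is at most $Ch^{-3}\log(2/\epsilon)$, and $h^{-3}=\epsilon^{-q_\beta}$. $\square$

## F Proof of Theorem 3

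Notation in this section is local, and constants depend only on $\beta,\gamma,D$. Put $k=3D$, and let $b$ be an integer larger than a sufficiently large constant.

We build a random function in $D$ levels. At each level, the only approximate stationary points lie at the end of a rising tube. The tube turns $b$ times, and each turn is visible only from the end of an independent maze one level below. This produces $b^{D-1}$ lowest-level mazes of small height, and we show that the learner cannot neglect any of them.

### F.1 Construction

Fix the following $C^\infty$ functions.

- A step $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $0<S'\le2$ on $(0,1)$.
- An even concave $\phi$ with $\phi(u)=-|u|$ for $|u|\ge1$. Thus $|\phi'|\le1$ and $-|u|-1\le\phi(u)\le-|u|$. In any dimension, write $\Phi(x)=\sum_r\phi(x_r)$.
- A profile $A_0:\mathbb R\to[0,23]$ supported in $[-1,12]$. It is nondecreasing up to $11$ and nonincreasing afterwards. It equals $2u+1$ on $[-\frac14,10]$, and $A_0'\le2$ on $[0,\infty)$.

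Define the scales
$$H_0=b^4,\qquad\ell_j=2000H_{j-1},\qquad H_j=b\ell_j,\qquad w_j=\ell_j/b\ \ge b^3.$$

A *maze of level $j$* is a random pair $(U,\tau)$ of smooth functions on $\mathbb R^{j(k+1)}$. At level $0$, the domain is a point, $U=0$ and $\tau=1$.

For $j\ge1$, abbreviate $H=H_j$, $\ell=\ell_j$, $w=w_j$, and write $x=(t,y,x')\in\mathbb R\times\mathbb R^k\times\mathbb R^{(j-1)(k+1)}$. Draw independently $b$ mazes $(U_i,\tau_i)$ of level $j-1$, and $b$ points $z_i$ uniform on $[\ell/(160k),\ell/(80k)]^k$. Put $z_0=0$. With $s_i(t)=5(t/\ell-i)$, define
$$\chi_i=S(s_i)S(5-s_i),\qquad\kappa_i=S(s_i-1)S(4-s_i),\qquad z(t)=\sum_{i=1}^bS(s_i(t)-2)(z_i-z_{i-1}).$$

The function $\chi_i$ vanishes outside $(i\ell,(i+1)\ell)$, and equals $1$ wherever $\kappa_i>0$. The path $z$ moves from $z_{i-1}$ to $z_i$ while $2\le s_i\le3$, and there $\kappa_i=1$. Moreover,
$$|\chi_i'|\le10/\ell,\qquad\|z'(t)\|_1\le1/8.\tag{10}$$

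Set
$$A(t)=HA_0(t/H),\qquad\Psi(t,y)=S\Big(2-\frac{\|y-z(t)\|}w\Big),\qquad\Gamma(t,x')=1-\sum_i\kappa_i(t)\big(1-\tau_i(x')\big).$$
With $Z(t,y)=\phi(t)+\Phi(y)+A\Psi$, the maze is
$$U=A\Psi\Gamma+\sum_i\chi_i(t)U_i(x'),\qquad\tau=S(Z/H-3).$$

The functions $\Psi,\Gamma,\tau$ take values in $[0,1]$. We have $Z\le-|t|+A\Psi$, and $A(t)-|t|\le3H$ for $t\le2H$. Since $2H\ge(b+1)\ell$, it follows that
$$\tau(x)>0\quad\Longrightarrow\quad2H<t<12H,\quad z(t)=z_b,\quad\|y-z_b\|<2w.\tag{11}$$

### F.2 Geometry of a maze

**Lemma 4.** *For $1\le j\le D$, every maze of level $j$ has the following properties, where $f=\Phi+U$.*

*(a) $0\le U\le24H_j$. If a coordinate satisfies $|x_r|\ge12H_j$, then $\partial_rU(x)=\partial_r\tau(x)=0$.*

*(b) For $1\le r\le\beta$, $\|\nabla^r\tau\|\le Cw_j^{-r}$ and $\|\nabla^rU\|\le Cb^{6-3r}$.*

*(c) $\langle\nabla f,\nabla\tau\rangle\ge0$ everywhere.*

*(d) If $\|\nabla f(x)\|\le1/8$, then $\tau(x)=1$.*

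*Proof.* We use induction on $j$. For $j=1$, we have $U_i=0$ and $\Gamma=1$, so no induction hypothesis is needed.

(a) We have $0\le U\le23H_j+24H_{j-1}\le24H_j$. For the coordinates $t$ and $y$, the second claim follows from the supports of $A,\chi_i,\Psi$ and from (11). For $x'$, it follows by induction.

(b) The derivatives of $\Psi$ of order $r$ are $O(w_j^{-r})$. On the set in (11), $t$ and all coordinates of $y$ exceed $1$, so $\phi(t)+\Phi(y)$ is affine there. The derivatives of $Z/H$ of order $r$ are thus $O(w_j^{-r})$ on that set. This gives the bound for $\tau$.

For $j\ge2$, the derivatives of $A\Psi\Gamma$ of order $r$ are $O(H_jw_{j-1}^{-r})$, and $H_j=2000b^3w_{j-1}$. For $j=1$, they are $O(H_1w_1^{-r})$, and $H_1=b^2w_1$. Both bounds are $O(b^{6-3r})$.

In the Leibniz expansion of $\chi_iU_i$, the term with all derivatives on $\chi_i$ is $O(\ell^{1-r})$. A term with $r'<r$ derivatives on $\chi_i$ is $O(\ell^{-r'}b^{6-3(r-r')})$. These are also $O(b^{6-3r})$, and at most one index $i$ contributes at each point.

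(c) Near a point where $\nabla\tau\ne0$, (11) gives $f=Z(t,y)+\Phi(x')$. The inner product there is $S'(Z/H-3)\|\nabla Z\|^2/H\ge0$.

(d) Suppose $\|\nabla f(x)\|\le1/8$.

*Step 1: the gate is open.* If $\kappa_i(t)>0$, then $\chi_i(t)=1$ and
$$\nabla_{x'}f=\nabla(\Phi+U_i)(x')+A\Psi\kappa_i\nabla\tau_i(x').$$
By (c) at level $j-1$, this implies $\|\nabla(\Phi+U_i)(x')\|\le1/8$. By (d) at that level, $\tau_i(x')=1$. So $\Gamma=1$ at $x$ in all cases. Since $\Gamma\le1$ everywhere, also $\nabla\Gamma=0$ at $x$. We may therefore compute $\nabla f(x)$ as if $\Gamma\equiv1$.

*Step 2: $t>\ell$.* Suppose $t\le\ell$. Then $z(t)=z'(t)=0$, and all $\chi_i'(t)$ vanish. In $\partial_{y_r}f=\phi'(y_r)+A\,\partial_{y_r}\Psi$, each term is zero or has sign opposite to $y_r$. So $|\phi'(y_r)|\le1/8$, which gives $|y_r|<1$ for all $r$, and hence $\Psi=1$.

Consequently $\partial_tf=\phi'(t)+A'(t)$. This is at least $1$: for $t\le-1$ we have $\phi'=1$ and $A'\ge0$, while for $-1\le t\le\ell$ we have $A'=2$. This is a contradiction.

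*Step 3: $x$ is at the end of the tube.* Differentiate along $v=(1,z'(t),0)$. Then $\partial_v\Psi=0$ and $\|v\|\le9/8$, and
$$\partial_vf=-1+A'\Psi+\langle\nabla\Phi(y),z'(t)\rangle+\sum_i\chi_i'U_i.$$
By (10) and (a), each of the last two terms has magnitude at most $1/8$. Since $|\partial_vf|\le9/64$, we obtain
$$\tfrac12<A'\Psi<\tfrac32.\tag{12}$$
In particular, $t<11H$, $A\ge H$ and $\Psi>1/4$.

Where $\Psi\in[1/4,3/4]$, we have $\|\nabla_y\Psi\|\ge c/w$. This would give $\|\nabla_yf\|\ge cb^2-\sqrt k>1$. Hence $\Psi>3/4$. Then (12) gives $A'<2$, so $t>10H$ and $A\ge21H$.

Finally, $|\Phi(y)|\le\ell/80+2\sqrt k\,w+k\le H/2$. Therefore
$$Z\ge-11H-\tfrac12H+\tfrac34\cdot21H>4H,$$
and $\tau(x)=1$. $\square$

### F.3 Each lowest-level maze hides the solution

Write $[b]=\{1,\dots,b\}$.

**Lemma 5.** *For a maze of level $j\in\{1,\dots,D\}$, there are deterministic functions $W_\lambda\ge0$, indexed by $\lambda\in[b]^{j-1}$, with $\sum_\lambda W_\lambda\le1$. For each $\lambda$ there are also a $\sigma$-field $\mathcal G_\lambda$, a $\mathcal G_\lambda$-measurable random function $U^\lambda$ with values in $[0,24H_j]$, and a random set $E_\lambda$, such that:*

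*(a) $\{\tau>0\}\subset E_\lambda$;*

*(b) $\mathbb P(x\in E_\lambda\mid\mathcal G_\lambda)\le Cb^{-k}$ for every fixed $x$;*

*(c) $|U-U^\lambda|\le24H_1W_\lambda$ outside $E_\lambda$.*

*Proof.* For $j=1$, take $W_\lambda=1$, the trivial $\sigma$-field, $U^\lambda=0$ and $E_\lambda=\{\|y-z_b\|<2w\}$. The probability in (b) is at most $(640k/b)^k$. Parts (a) and (c) follow from (11) and Lemma 4(a).

For $j\ge2$, write $\lambda=(i,\lambda')$. Apply the induction hypothesis to the $i$-th submaze, obtaining $W_{\lambda'}$, $\mathcal G_{i,\lambda'}$, $U_i^{\lambda'}$ and $E_{i,\lambda'}$. Let $\mathcal G_\lambda$ be generated by $\mathcal G_{i,\lambda'}$, all the other submazes, and $z_1,\dots,z_{i-1}$. Let $\Gamma^{(i)}$ be $\Gamma$ with $\tau_i$ replaced by $0$. Define
$$W_\lambda=\chi_i(t)W_{\lambda'}(x'),\qquad E_\lambda=\{x'\in E_{i,\lambda'}\}\cup\{s_i(t)\ge3,\ \|y-z(t)\|<2w\},$$
$$U^\lambda=\mathbf 1\{s_i(t)\le2\}\,A\Psi\Gamma^{(i)}+\chi_iU_i^{\lambda'}+\sum_{i'\ne i}\chi_{i'}U_{i'}.$$

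Clearly $\sum_\lambda W_\lambda\le1$ and $0\le U^\lambda\le24H_j$. When $s_i(t)\le2$, the point $z(t)$ depends only on $z_1,\dots,z_{i-1}$. So $U^\lambda$ is $\mathcal G_\lambda$-measurable. Part (a) follows from (11).

When $s_i(t)\ge3$, the point $z(t)$ is a fixed convex combination of at most two of $z_i,\dots,z_b$. These are independent of each other and of $\mathcal G_\lambda$, and one has weight at least $1/2$. The conditional density of $z(t)$ is therefore at most $(320k/\ell)^k$. So the second set in $E_\lambda$ contains a given $x$ with conditional probability at most $(1280k/b)^k$. Induction and independence handle the first set. This proves (b).

Now let $x\notin E_\lambda$. Then $\tau_i(x')=0$, so $\Gamma=\Gamma^{(i)}$ at $x$. If $2\le s_i(t)\le3$, then $\Gamma=0$. If $s_i(t)\ge3$, then $\Psi=0$. Thus $U-U^\lambda=\chi_i(U_i-U_i^{\lambda'})$ at $x$, and (c) follows by induction. $\square$

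### F.4 A bounded periodic function

Bounded rewards force $J$ to be bounded below as well as above. We must therefore hide its minima and saddles too.

Take a maze of level $D$, and put $H=H_D$ and $m=D(k+1)$, so that $d=2m$. Define a smooth triangle wave and a cutoff by
$$\omega(300Hi+v)=(-1)^i(\phi(v)+150H)\quad(i\in\mathbb Z,\ |v|\le150H),\qquad\zeta(v)=S\Big(\frac{112H-|v|}{100H}\Big).$$

Write $u\in\mathbb R^d$ as $300H\mathbf i+v$, with $\mathbf i\in\mathbb Z^d$ and $v\in[-150H,150H)^d$. At least $m$ coordinates of $\mathbf i$ have the same parity. Choose a set $I$ of $m$ such coordinates, by a fixed rule depending only on $\mathbf i\bmod2$. Let $\sigma=1$ if this parity is even, and $\sigma=-1$ otherwise. Put $x(u)=v_I$ and
$$F(u)=\sum_{r=1}^d\omega(u_r)+\sigma\,U(x(u))\prod_{r=1}^d\zeta(v_r).$$

The last term vanishes near the cell boundaries. So $F$ is smooth, and it is $600H$-periodic in each coordinate. Lemma 4(a) and (b), with $\beta\ge2$, give $|F|\le CH$ and $\|\nabla^\beta F\|\le C$.

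If $|v_r|\ge12H$ for some $r$, then Lemma 4(a) and $|\zeta'|\le1/(50H)$ give $|\partial_rF|\ge1-24/50$. Otherwise all cutoffs equal $1$ near $u$, and $\nabla_IF=\sigma\nabla(\Phi+U)(x(u))$. By Lemma 4(d),
$$\|\nabla F(u)\|\le1/8\quad\Longrightarrow\quad\tau(x(u))=1.\tag{13}$$

Now rescale:
$$h(\theta)=c_0H^{-1}F(H^{1/\beta}\theta),\qquad X(\theta)=x(H^{1/\beta}\theta).$$
The map $X$ is deterministic. Define $h^\lambda$ in the same way as $h$, with $U^\lambda$ in place of $U$. By Fact A, a small constant $c_0$ ensures that $|h|,|h^\lambda|\le1/2$ and $\|\nabla^rh\|\le1$ for $1\le r\le\beta$.

By (13) and Lemma 5, whenever $X(\theta)\notin E_\lambda$,
$$\|\nabla h(\theta)\|\ge\frac{c_0}8H^{-(\beta-1)/\beta},\qquad|h(\theta)-h^\lambda(\theta)|\le Cb^{-(D-1)}W_\lambda(X(\theta)).\tag{14}$$
The second bound uses $H_1/H_D\le b^{-(D-1)}$.

### F.5 The MDP

We describe the case $p=1$; further action coordinates are ignored. For $0\le i<d$, a state in layer $i$ records the previous $i$ actions modulo the period of $h$, as a point of the $i$-dimensional torus. The process starts in layer $0$, and each action is appended to the record.

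After the $d$-th action, with record $a=(a_1,\dots,a_d)$, the process moves to one of two states $\pm$ with probabilities $(1\pm h(a))/2$. It collects reward $\pm1$ there, and then enters an absorbing state. All other rewards are zero. The state space is compact and embeds in a Euclidean space.

The policy plays $\theta_{i+1}$ in layer $i$, and $0$ elsewhere. In layer $i$,
$$Q^\theta(s,a)=\gamma^{d-i}h(a_1,\dots,a_i,a,\theta_{i+2},\dots,\theta_d).$$
At the three remaining states, $Q^\theta$ is constant in the action. Also $J=\gamma^dh$. So Assumptions 1–5 hold with unit constants.

Reveal $b$ to the learner. Then only the transition out of layer $d-1$ is unknown, and each rollout uses it at most once. It therefore suffices to consider algorithms that make $n$ adaptive queries $a^1,\dots,a^n\in\mathbb R^d$, and receive for each a fresh $\pm1$ answer with mean $h(a^q)$. Write $a^{n+1}=\hat\theta$.

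### F.6 The information bound

Let $\mathbb P$ be the joint law of the maze, the algorithm's seed and the answers. Since $\sum_\lambda W_\lambda\le1$, there is a fixed $\lambda\in[b]^{D-1}$ with
$$\mathbb E\sum_{q\le n}W_\lambda(X(a^q))\le nb^{-(D-1)}.\tag{15}$$
Let $\mathcal H$ be the event that $X(a^q)\in E_\lambda$ for some $q\le n+1$.

Consider two other laws, with the same distribution of the maze and the seed.

- Under $\mathbb P_0$, a query $a$ is answered with mean $h^\lambda(a)$.
- Under $\mathbb P_1$, it is answered with mean $h^\lambda(a)$ if $X(a)\notin E_\lambda$, and with mean $h(a)$ otherwise.

Under $\mathbb P_0$, the points $a^1,\dots,a^{n+1}$ are conditionally independent of the maze given $\mathcal G_\lambda$. The two laws agree until the first point with $X(a^q)\in E_\lambda$ has been chosen. Lemma 5(b) therefore gives
$$\mathbb P_1(\mathcal H)=\mathbb P_0(\mathcal H)\le C(n+1)b^{-3D}.\tag{16}$$

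For $\pm1$ variables with means $u,u'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $(u-u')^2/(1-u'^2)\le\frac43(u-u')^2$. The chain rule, (14), (15) and $W_\lambda^2\le W_\lambda$ yield
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_1)\le Cb^{-2(D-1)}\,\mathbb E\sum_{q\le n}W_\lambda(X(a^q))\le Cnb^{-3(D-1)}.\tag{17}$$

Choose $b=\lceil C'n^{1/(3D-3)}\rceil$, with $C'$ so large that (16) is at most $1/4$ and (17) is at most $1/8$. Pinsker's inequality gives $\mathbb P(\mathcal H)\le1/2$.

Outside $\mathcal H$, the first bound in (14) applies to $\hat\theta$. Since $H=2000^Db^{D+4}$,
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge cH^{-2(\beta-1)/\beta}\ge c\,n^{-\frac{2(\beta-1)}{3\beta}\cdot\frac{D+4}{D-1}}.$$
This expectation includes the random maze, so the bound holds for at least one fixed maze. $\square$
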